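\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MP}{Mar\v cenko--Pastur }
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
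\title[Mean-field Ising matrices]{High-dimensional sample covariance matrices with mean-field Ising entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spectrum of $n^{-1}XX^T$ for $p/n\to y\in[0,\infty)$, when the entries of the $p\times n$ matrix $X$ are the spins of an Ising model with couplings $\beta/d$ on a $d$-regular graph. The spins may be placed in the matrix in any order. All $\beta>0$ and all external fields $h\ge0$ are allowed; for $h=0$ and $\beta\ge1$ we assume that the graph has a spectral gap. If $y>0$ and $d\to\infty$, the limit is a scaled \MP law. If $y=0$ and $d\gg\sqrt{n/p}$, the centered and rescaled spectrum is asymptotically the free convolution of the semicircle law with the spectrum of an explicit deterministic matrix. In this range we deduce a necessary and sufficient condition for the semicircle law, and we show that $d\gg\min(n/p,\sqrt n)$ is the sharp condition for it to hold on all such graphs. The main theorem also covers weighted couplings with nearly constant row sums. The complete graph gives the theorem of Fleermann and Heiny on Curie--Weiss entries.
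\end{abstract}
\keywords{Ising model, Curie--Weiss model, sample covariance matrix, \MP law, semicircle law, free convolution, dependent entries}
\maketitle

\section{Introduction and Preliminaries}

The eigenvalues of a large sample covariance matrix are usually judged against those of a matrix of independent noise. It is therefore useful to know which kinds of dependence leave the spectrum unchanged, and what the other kinds do to it. Spin systems are a natural test case. Their dependence is nonlinear, it links different observations as well as different covariates, and at low temperature it does not decay.

Fleermann and Heiny \cite{FH} settled this question for the Curie--Weiss model, in which all pairs of entries interact equally. We treat ferromagnets in which an entry may interact with only a small fraction of the others. The entries are then no longer exchangeable, and their arrangement in the matrix can affect the spectrum.

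For a $p\times n$ data matrix $X_n$, the sample covariance matrix is
\[
V_n:=\frac1nX_nX_n^T .
\]
The empirical spectral distribution (ESD) of a real symmetric $p\times p$ matrix $M$ with eigenvalues $\lambda_i(M)$ is $F_M:=p^{-1}\sum_{i}\delta_{\lambda_i(M)}$. All limits are taken as $p\to\infty$, under the assumption
\begin{equation}\label{eq:growth}
n=n_p\to\infty,\qquad y_n:=\frac pn\to y\in[0,\infty).
\end{equation}
For almost sure statements, the matrices $X_n$ may be defined on a common probability space in any way.

\subsection{Background}
The Stieltjes transform of a measure $\mu$ on $\R$ is $S_\mu(z)=\int(x-z)^{-1}\mu(dx)$, for $z$ in the upper half plane $\C_+$. Suppose first that $X_n$ has i.i.d.\ bounded entries with mean zero and variance one. If $y>0$, then $F_{V_n}$ converges to the \MP law $\mu^y$ \cite{MP}. If $y=0$, then the ESD of $\sqrt{n/p}\,(V_n-I)$ converges to the semicircle law $G$ on $[-2,2]$ \cite{BY}. These laws satisfy
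\begin{equation}\label{eq:limits}
yzS_{\mu^y}(z)^2+(z+y-1)S_{\mu^y}(z)+1=0,\qquad S_G(z)=-\frac1{z+S_G(z)};
\end{equation}
see \cite{BS}. We shall also meet the free convolution $G\boxplus\nu$ of $G$ with a probability measure $\nu$. It is the probability measure determined by Pastur's equation \cite{Pastur,Biane},
\begin{equation}\label{eq:pastur}
S_{G\boxplus\nu}(z)=S_\nu\big(z+S_{G\boxplus\nu}(z)\big),\qquad z\in\C_+.
\end{equation}

The \MP law has been extended to independent columns with dependent coordinates \cite{BZ}, to entries satisfying martingale-type conditions \cite{Adamczak}, and to entries that fall into independent blocks \cite{HS}. For $y=0$, linear dependence with a separable covariance is treated in \cite{WP}. Wigner-type matrices have been studied with Curie--Weiss entries \cite{FL,HKW,KK,FKK} and with entries from one-dimensional Gibbs measures \cite{LS}. Matrices of lattice Ising spins are investigated in \cite{SSM,OSM} by simulation and by Gaussian approximations.

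The closest result to ours is that of \cite{FH}. The Curie--Weiss$(\beta,N)$ law gives $x\in\{\pm1\}^N$ a probability proportional to $\exp(\frac\beta{2N}(\sum_ax_a)^2)$. Let $m$ be the largest solution of $m=\tanh(\beta m)$. Fleermann and Heiny proved that, if the entries of $X_n$ are Curie--Weiss$(\beta,np)$ distributed, then both limit theorems above hold almost surely with $(1-m^2)^{-1}V_n$ in place of $V_n$. Their proof rests on the fact that Curie--Weiss spins are conditionally i.i.d.\ given a mixing variable, which is their conditional mean.

Their conclusion can fail as soon as the matrix is assembled from several Curie--Weiss systems. Here are two examples, which will later show that our assumptions cannot be omitted. Both use the rank inequality \cite[Theorem A.44]{BS}: for $p\times n$ matrices $X,Z$, the distribution functions of $F_{XX^T}$ and $F_{ZZ^T}$ differ by at most $\operatorname{rank}(X-Z)/p$.

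\begin{example}\label{ex:columns}
Let the columns of $X_n$ be independent and Curie--Weiss$(\beta,p)$ distributed, with mixing variables $M_1,\dots,M_n$. The pair correlation $\rho=\E M_1^2$ satisfies $p\rho\to\beta/(1-\beta)$ if $\beta<1$, and $\sqrt p\,\rho\to c_1>0$ if $\beta=1$; see \cite{HKW}. Subtract $M_k$ from all entries of column $k$, for each $k$. The resulting matrix $Z$ is a rank one perturbation of $X_n$.

The matrix $n^{-1}ZZ^T$ has expectation $(1-\rho)I$, and its entries have variance at most $16/n$. So the expected ESD of $\sqrt{n/p}\,(n^{-1}ZZ^T-I)$ has mean $-\rho\sqrt{n/p}$ and variance at most $16$. Consequently, any deterministic limit of the ESD of $\sqrt{n/p}\,(V_n-I)$ has mean $-\beta/(1-\beta)$ if $\beta<1$ and $n=p^3$. It has mean $-c_1$ if $\beta=1$ and $n=p^2$. In neither case is it $G$.
\end{example}

\begin{example}\label{ex:hadamard}
Let $\beta>1$, let $p=n$ be a power of two, and let $H$ be a $\pm1$ matrix with $HH^T=nI$. Fill the positions where $H=1$ and those where $H=-1$ with two independent Curie--Weiss systems at inverse temperature $\beta$. Each has $(\frac12+o(1))n^2$ spins. Their mixing variables $M_\pm$ are independent and symmetric, and $|M_\pm|\to m$ in probability.

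Subtract $(M_++M_-)/2$ from every entry. The resulting rank one perturbation $Z$ is the sum of $\frac12(M_+-M_-)H$ and a matrix with conditionally independent, centered, bounded entries. Its operator norm is therefore $O(\sqrt n)$ with probability tending to one. With probability $1/2$ the signs of $M_\pm$ differ, and on this event the entries of $Z$ are uniformly $\pm1+o(1)$ in probability. The ESD of $n^{-1}ZZ^T$ then lives on a fixed compact set and has mean $1+o(1)$. Since $\mu^1$ has mean one, the ESD of $(1-m^2)^{-1}V_n$ does not converge to $\mu^1$.
\end{example}

\subsection{Our model}
Write $[n]=\{1,\dots,n\}$, $\Lambda=[p]\times[n]$ and $N=np$. A \emph{coupling matrix} is a symmetric matrix $A=(A_{ab})_{a,b\in\Lambda}$ with nonnegative entries and zero diagonal. Its row sums are denoted by $r_a$.

\begin{definition}
Let $\beta>0$, $h\ge0$, and let $A$ be a coupling matrix. A random matrix $X$ with values in $\{\pm1\}^\Lambda$ is \emph{Ising$(\beta,h,A)$ distributed} if
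\[
\Prob(X=x)\ \propto\ \exp\Big(\frac\beta2\sum_{a,b\in\Lambda}A_{ab}x_ax_b+h\sum_{a\in\Lambda}x_a\Big).
\]
\end{definition}

The parameters $\beta$ and $h$ are fixed, while $A=A_n$ varies with the dimension. From now on,
\[
m\text{ is the largest solution of }m=\tanh(\beta m+h),\qquad\sigma^2:=1-m^2 .
\]
We use two conditions on the couplings. The first says that the interaction is nearly regular and is spread over many neighbors:
\begin{equation}\label{A}\tag{A}
\max_{a}|r_a-1|+\frac1N\sum_{a,b}A_{ab}^2=o\big(\sqrt{p/n}\big).
\end{equation}
The second is a spectral gap: there is $\gamma>0$ such that, for all large $p$,
\begin{equation}\label{B}\tag{B}
\sum_{a,b}A_{ab}u_au_b\le(1-\gamma)\sum_au_a^2\qquad\text{for all }u\in\R^\Lambda\text{ with }\sum_au_a=0 .
\end{equation}
Conditions of this type were used by Basak and Mukherjee \cite{BM} for the free energy, and by Deb and Mukherjee \cite{DM} for the magnetization.

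The main example is $1/d$ times the adjacency matrix of a $d$-regular graph on $\Lambda$. For it, \eqref{A} means $d\gg\sqrt{n/p}$, which for $y>0$ is just $d\to\infty$. The Curie--Weiss model has $h=0$ and $A_{ab}=1/N$ for $a\ne b$, and it satisfies both conditions.

\subsubsection*{Objective and structure of this paper}
We determine the asymptotic spectrum of $V_n$ under \eqref{A}, adding \eqref{B} at low and critical temperature in zero field. Section~\ref{sec:main} states the main theorem and the resulting degree threshold for regular graphs. They are proved in Sections~\ref{sec:proof} and~\ref{sec:cor}, respectively.

\subsubsection*{Notation}
We identify $p\times n$ matrices with vectors indexed by $\Lambda$, and write $\ip{u}{u'}=\sum_au_au'_a$. A matrix indexed by $\Lambda\times\Lambda$ acts on them as on vectors, whereas a $p\times p$ matrix acts by left multiplication. The all-ones element is $\one$, and $\bar x=\ip{\one}{x}/N$. The $k$-th column of $Y$ is $Y_{\cdot k}$, and $e_i$ is the $i$-th unit vector of $\R^p$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Frobenius norm. For $p\times p$ matrices, $\tau(M)=p^{-1}\tr M$. Finally, $a_p\gg b_p$ means $a_p/b_p\to\infty$.

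\section{Main result}\label{sec:main}

The couplings enter the limit only through their average within columns. Define the symmetric $p\times p$ matrices $\bar A_n$, $K_n$ and $W_n$ by
\[
\bar A_n(i,j):=\frac1n\sum_{k=1}^nA_{(i,k),(j,k)},\qquad
K_n:=\beta\sigma^2\sqrt{\frac np}\,\bar A_n,\qquad
W_n:=\sqrt{\frac np}\Big(\frac{V_n}{\sigma^2}-I\Big).
\]

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $h\ge0$. Assume \eqref{eq:growth}, and let $X_n$ be Ising$(\beta,h,A_n)$ distributed, where $(A_n)$ satisfies \eqref{A}. If $h=0$ and $\beta>1$, or if $h=0$, $\beta=1$ and $y=0$, assume also \eqref{B}.
\begin{itemize}
\item[(i)] If $y>0$, then the ESD of $\sigma^{-2}V_n$ converges weakly to $\mu^y$, almost surely.
\item[(ii)] If $y=0$, then almost surely
\[
F_{W_n}-G\boxplus F_{K_n}\to0\qquad\text{vaguely}.
\]
If moreover $F_{K_n}$ converges weakly to a probability measure $\nu$, then $F_{W_n}\to G\boxplus\nu$ weakly, almost surely.
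\item[(iii)] If $y=0$, then $F_{W_n}\to G$ weakly almost surely if and only if $F_{K_n}\to\delta_0$ weakly.
\end{itemize}
\end{theorem}

For the Curie--Weiss model we have $\|K_n\|\le\beta/\sqrt N$, so Theorem~\ref{thm:main} contains the main theorem of \cite{FH}. As in that paper, $n$ may grow arbitrarily fast with $p$. No bound on $\|K_n\|$ is assumed. For regular graphs, part (iii) tells us how far the complete graph can be thinned out.

\begin{corollary}\label{cor:threshold}
Assume \eqref{eq:growth} with $y=0$, and put $d_*:=\min(n/p,\sqrt n)$. Let $X_n$ be Ising$(\beta,h,A_n)$ distributed, where $A_n$ is $1/d$ times the adjacency matrix of a $d$-regular graph on $\Lambda$ and $d=d_p$.
\begin{itemize}
\item[(i)] Let $d\gg d_*$, and assume \eqref{B} if $h=0$ and $\beta\ge1$. Then $F_{W_n}\to G$ weakly, almost surely.
\item[(ii)] Let $d$ be any sequence of even integers with $d\gg\sqrt{n/p}$ and $d=O(d_*)$. Then there are $d$-regular graphs satisfying \eqref{B} for which this convergence fails for every $\beta>0$ and $h\ge0$. After a suitable relabeling of the vertices of the same graphs, it holds for every $\beta>0$ and $h\ge0$.
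\end{itemize}
\end{corollary}

The range in (ii) is never empty, because $d_*/\sqrt{n/p}=\min(\sqrt{n/p},\sqrt p)\to\infty$.

\begin{remark}
In \eqref{A}, the symbol $o$ cannot be replaced by $O$. In Example~\ref{ex:columns} with $\beta<1$ and $n=p^3$, the left side of \eqref{A} is at most $2\sqrt{p/n}$ and $F_{K_n}\to\delta_{-\beta}$. But $G\boxplus\delta_{-\beta}$ has mean $-\beta\ne-\beta/(1-\beta)$, so it is not the limit.

Condition \eqref{B} cannot be dropped in either of the two cases in which it is imposed. For $\beta>1$ this is shown by Example~\ref{ex:hadamard}, which satisfies \eqref{A}. For $\beta=1$ it is shown by Example~\ref{ex:columns} with $n=p^2$, where \eqref{A} holds and $F_{K_n}\to\delta_0$.
\end{remark}

\begin{remark}
Deb and Mukherjee \cite{DM} showed that, on a $d$-regular graph with a spectral gap, events of Curie--Weiss probability $e^{-CN/d}$ with $C$ large remain unlikely, up to a logarithmic correction. We use this in Lemma~\ref{lem:compare}. The natural speed of concentration of an ESD is $p^2$; compare \cite{GZ}. A direct transfer of the result of \cite{FH} can therefore be expected to work only for $d\gg n/p$. That suffices when $y>0$, but it is a range in which $K_n$ is negligible.

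We use the comparison only to control the local fields $A_nX_n$. The spectrum is found by a discrete version of the usual integration by parts for resolvents \cite{PS}, carried out under the Ising measure itself. At the critical point we also need the mean-field bound on the magnetization, due to Thompson \cite{Thompson}, for which we use the argument of Pearce \cite{Pearce}.
\end{remark}

We close this section with the standard facts on the Curie--Weiss model that we need. Let $\Q$ be the law on $\{\pm1\}^\Lambda$ with weights proportional to $\exp(\beta N\bar x^2/2+hN\bar x)$. Let $P_t$ be the law of i.i.d.\ signs with mean $t$, and $E_t$ its expectation. Put $\Mcal=\{m,-m\}$ if $h=0$, and $\Mcal=\{m\}$ if $h>0$.

\begin{lemma}\label{lem:CW}
Let $\kappa=m/\artanh m$, with $\kappa=1$ if $m=0$.
\begin{itemize}
\item[(i)] $\Q$ is a mixture of the laws $P_t$, and $\Q(x)\le e^{\beta N(\bar x-m)^2/2}P_m(x)$ for all $x$.
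\item[(ii)] $E_me^{s(X_a-m)}\le e^{\kappa s^2/2}$ for all $s\in\R$. Moreover $\beta\kappa\le1$, with equality only if $h=0$ and $\beta\ge1$.
\item[(iii)] If $(\beta,h)\ne(1,0)$, then $\beta\sigma^2<1$, and there is $c=c(\beta,h)>0$ such that
\[
\Q\big(\dist(\bar X,\Mcal)^2>s\big)\le(N+1)e^{-cNs},\qquad s>0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The mixture is obtained by writing $e^{\beta N\bar x^2/2}$ as a Gaussian Laplace transform. Since $\artanh m=\beta m+h$, the two sides of the inequality in (i) are proportional, and the right side has total mass at least one.

The first claim in (ii) is the Kearns--Saul inequality \cite{KS,BK}. The second holds because $\beta\kappa=\beta m/(\beta m+h)$ if $m>0$, while $m=0$ only if $h=0$ and $\beta\le1$.

For (iii), note that $1-m^2<\kappa$ if $m>0$, which gives $\beta\sigma^2<1$. Let $\phi(u)=\beta u^2/2+hu-\int_0^u\artanh s\,ds$ on $[-1,1]$. By (i) and Chernoff's bound, $\Q(\bar X=u)\le e^{N(\phi(u)-\phi(m))}$. The set of maximizers of $\phi$ is $\Mcal$, and $\phi''=\beta-\sigma^{-2}<0$ there. Hence $\phi(u)-\phi(m)\le-c\dist(u,\Mcal)^2$. Now sum over the $N+1$ values of $\bar X$.
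\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first prove two lemmas on the Ising measure. We then reduce the theorem to two estimates, which are established in turn. We drop the index $n$ from $X$, $A$, $\bar A$ and $K$. The letters $c,C$ denote positive constants that do not depend on $p$ or on the spin configuration. Put
\[
\eps:=\max_a|r_a-1|+\frac{\|A\|_2^2}N+\frac{\log N}N .
\]
Since $\sqrt{y_n}=p/\sqrt N$, condition \eqref{A} gives
\begin{equation}\label{eq:eps}
\eps\to0,\qquad\eps N=o(p\sqrt N).
\end{equation}
We take $p$ so large that $\eps\le1\le\eps N$. Note that $p\le Cn$, and that $A$ has norm at most $1+\eps$ on both $\ell^1(\Lambda)$ and $\ell^2(\Lambda)$.

Given all other spins, $X_a$ has mean $T_a$ and variance $v_a$, where
\[
T_a:=\tanh\big(\beta(AX)_a+h\big),\qquad v_a:=1-T_a^2 .
\]
Set $\xi_a:=X_a-T_a$. For a function $F$ of $X$, let $F^{(a)}$ be its value after the spin at $a$ has been flipped, and let
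\[
D_aF:=\tfrac12X_a\big(F-F^{(a)}\big).
\]
Neither $D_aF$ nor $F-X_aD_aF$ depends on $X_a$. This gives the integration by parts formula
\begin{equation}\label{eq:ibp}
\E[\xi_aF]=\E[v_aD_aF].
\end{equation}
The product rule, also valid for matrices, is
\[
D_a(FH)=F\,D_aH+(D_aF)H^{(a)}=(D_aF)H+F^{(a)}D_aH .
\]
The mean value theorem yields
\begin{equation}\label{eq:DT}
|D_aT_b|\le\beta A_{ab},\qquad|D_av_b|\le2\beta A_{ab},\qquad|D_aT_b-\beta A_{ab}v_b|\le CA_{ab}^2 .
\end{equation}
For a family $f=(f_a)_{a\in\Lambda}$ of complex functions of $X$, define
\[
\Xi(f):=\sum_a\big(\xi_af_a-v_aD_af_a\big).
\]
The first lemma bounds this centered variable at every temperature. It is an analogue of the $L^2$ bound for the Skorokhod integral. Bounds for particular conditionally centered sums of Ising spins appear in \cite{Chatterjee,DM}.

\begin{lemma}\label{lem:variance}
\begin{itemize}
\item[(i)] For every $f$, we have $\E|\Xi(f)|^2\le C\,\E\big[\|f\|_2^2+\sum_b\|D_bf\|_2^2\big]$.
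\item[(ii)] For deterministic $f\in\R^\Lambda$, we have $\E\ip f\xi^4\le C\|f\|_2^4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $f_a^\pm$ be the value of $f_a$ when $X_a$ is set to $\pm1$, and put
\[
\varphi_a:=f_a-(X_a+T_a)D_af_a=\tfrac12(1-T_a)f_a^++\tfrac12(1+T_a)f_a^- .
\]
Then $\varphi_a$ does not depend on $X_a$. Since $\xi_a(X_a+T_a)=v_a$, we have $\Xi(f)=\sum_a\xi_a\varphi_a$. Let $a\ne b$. We apply \eqref{eq:ibp} first at $a$ and then at $b$, using that $D_a\varphi_b$ does not depend on $X_b$:
\begin{align*}
\E[\xi_a\varphi_a\xi_b\overline{\varphi_b}]
&=\E\big[v_a\varphi_a\xi_b\,\overline{D_a\varphi_b}\big]-\E\Big[v_a\varphi_a(D_aT_b)\overline{\varphi_b^{(a)}}\Big]\\
&=\E\big[v_bD_b(v_a\varphi_a)\,\overline{D_a\varphi_b}\big]-\E\Big[v_a\varphi_a(D_aT_b)\overline{\varphi_b^{(a)}}\Big].
\end{align*}
By \eqref{eq:DT}, $|D_b(v_a\varphi_a)|\le|D_b\varphi_a|+2\beta A_{ab}|\varphi_a|$. Also $|\varphi_b^{(a)}|\le|\varphi_b|+2|D_a\varphi_b|$ and $A_{ab}\le2$. So the last display is bounded in modulus by
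\[
C\,\E\big[|D_b\varphi_a|^2+|D_a\varphi_b|^2+A_{ab}(|\varphi_a|^2+|\varphi_b|^2)\big].
\]
Summing over $a\ne b$ and adding the diagonal terms, we obtain
\begin{equation}\label{eq:phi}
\E|\Xi(f)|^2\le C\,\E\Big[\sum_a|\varphi_a|^2+\sum_{a\ne b}|D_b\varphi_a|^2\Big].
\end{equation}
It remains to return to $f$. For $b\ne a$,
\[
|\varphi_a|\le\sum_\pm|f_a^\pm|,\qquad|D_b\varphi_a|\le\sum_\pm\big(|D_bf_a^\pm|+\beta A_{ab}|f_a^\pm|\big).
\]
Given the other spins, each value of $X_a$ has probability at least $\frac12(1-\tanh(2\beta+h))$. Hence $\E|f_a^\pm|^2\le C\E|f_a|^2$ and $\E|D_bf_a^\pm|^2\le C\E|D_bf_a|^2$. Inserting these bounds in \eqref{eq:phi} proves (i).

(ii) Let $S=\ip f\xi=\Xi(f)$ and $w_a=|f_a|+\beta\sum_bA_{ab}|f_b|$. Then $|D_aS|\le w_a$ and $\|w\|_2\le C\|f\|_2$. Therefore $|D_a(S^3)|\le3w_a(|S|+2\|w\|_2)^2$. By \eqref{eq:ibp} and part (i),
\[
\E S^4=\sum_af_a\E[v_aD_a(S^3)]\le C\|f\|_2^2\big(\E S^2+\|f\|_2^2\big)\le C\|f\|_2^4 .\qedhere
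\]
\end{proof}

The second lemma is a version of results of Deb and Mukherjee \cite{DM}. We include a proof of the form that we need.

\begin{lemma}\label{lem:compare}
Assume \eqref{A}, and assume \eqref{B} if $h=0$ and $\beta\ge1$. There are constants $c,C>0$ such that, for all large $p$,
\begin{itemize}
\item[(i)] $\Prob(X\in\mathcal E)\le e^{C\eps N}\Q(\mathcal E)^c$ for every $\mathcal E\subset\{\pm1\}^\Lambda$;
\item[(ii)] $\Prob\big(\|AX-\bar X\one\|_2^2>C\eps N\big)\le N^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $\one$, and put $B=A+\diag(1-r_a)-\Pi$. Then $B$ is symmetric and
\[
B\one=0,\qquad\|B\|\le1+2\eps,\qquad|\tr B|\le2\eps N,\qquad\|B\|_2^2\le2\eps N .
\]
Diagonal couplings do not affect the law of $X$. This law thus has density $e^{\beta\ip x{Bx}/2}/\mathcal Z$ with respect to $\Q$, where $\mathcal Z$ is a normalizing constant. Since $E_t\ip X{BX}=(1-t^2)\tr B$, Lemma~\ref{lem:CW}(i) and Jensen's inequality give $\mathcal Z\ge e^{-C\eps N}$.

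We use the Hanson--Wright inequality \cite{RV} in its integrated form. There are absolute constants $c_0,C_0>0$ with the following property. If $\eta$ has independent centered coordinates bounded by $2$, and $S$ is symmetric with $\|S\|\le c_0$, then $\E\exp(\ip\eta{S\eta}-\E\ip\eta{S\eta})\le C_0\exp(C_0\|S\|_2^2)$. Applying this to $\eta=X-t\one$ under each $P_t$ gives
\begin{equation}\label{eq:HW}
\E_\Q e^{\ip X{SX}}\le C_0\exp\big(|\tr S|+C_0\|S\|_2^2\big)\qquad\text{if }S\one=0\text{ and }\|S\|\le c_0 .
\end{equation}

For large $p$ we have $\beta\kappa\lambda_{\max}(B)\le1-c$. This follows from $\|B\|\le1+2\eps$ if $\beta\kappa<1$, and from \eqref{B} if $\beta\kappa=1$. Fix $\ell>1$ such that $\ell^2\beta\kappa\lambda_{\max}(B)$ stays below a constant smaller than one, and let $\ell'$ be the conjugate exponent. Put $\alpha=2c_0/(\beta\ell\ell')$. Split $B=B_++B_0+B_-$ according to whether the eigenvalues lie above $\alpha$, in $[-\alpha,\alpha]$, or below $-\alpha$. All three parts annihilate $\one$. Since $|\tr B_\pm|\le\|B\|_2^2/\alpha$, all three have trace $O(\eps N)$. Dropping $B_-$ and using H\"older's inequality, we get
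\begin{equation}\label{eq:holder}
\E_\Q e^{\ell\beta\ip X{BX}/2}\le\Big(\E_\Q e^{\ell^2\beta\ip X{B_+X}/2}\Big)^{1/\ell}\Big(\E_\Q e^{\ell\ell'\beta\ip X{B_0X}/2}\Big)^{1/\ell'} .
\end{equation}
The second factor is at most $e^{C\eps N}$ by \eqref{eq:HW}.

For the first factor, let $\eta=X-m\one$ and consider the positive semidefinite matrix $S=\beta(1-\frac1N)\Pi+\ell^2\beta B_+$. Let $\mathcal N$ be an independent standard Gaussian vector in $\R^\Lambda$. By Lemma~\ref{lem:CW}(i),(ii) and $\ip\eta{\Pi\eta}\le4N$,
\begin{align*}
\E_\Q e^{\ell^2\beta\ip X{B_+X}/2}
&\le e^{2\beta}E_me^{\ip\eta{S\eta}/2}
=e^{2\beta}\,\E E_me^{\ip{S^{1/2}\mathcal N}\eta}
\le e^{2\beta}\,\E e^{\kappa\ip{\mathcal N}{S\mathcal N}/2}\\
&=e^{2\beta}\det(I-\kappa S)^{-1/2}\le e^{2\beta}\sqrt N\,e^{C\tr B_+}\le e^{C\eps N}.
\end{align*}
So the left side of \eqref{eq:holder} is at most $e^{C\eps N}$. Together with the lower bound on $\mathcal Z$, one more application of H\"older's inequality proves (i) with $c=1/\ell'$.

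Next, \eqref{eq:HW} with $S=c_0B^2/9$ shows that $\Q(\|BX\|_2^2>s\eps N)\le e^{(C-cs)\eps N}$ for $s>0$. By (i), the $\Prob$-probability of this event is at most $e^{-2\eps N}\le N^{-2}$ if $s$ is a large enough constant. Since $\|AX-\bar X\one-BX\|_2^2\le\eps^2N$, this proves (ii).
\end{proof}

\subsection{Convergence of the Stieltjes transforms}
For a fixed $t\in\Mcal$ and $z\in\C_+$, put
\begin{gather*}
Y:=X-t\one,\qquad U:=T-t\one,\\
W:=\frac{YY^T}{\sigma^2\sqrt N}-\frac{I}{\sqrt{y_n}},\qquad R:=(W-z)^{-1},\qquad g:=\tau(R).
\end{gather*}
Thus $Y=\xi+U$, and the entries of $Y$ and $U$ are bounded by $2$. By the rank inequality, $g-S_{F_{W_n}}(z)=O(1/p)$ for each $t\in\Mcal$. The errors below are measured by
\[
\Delta_t:=\frac1{p\sqrt N}\Big(\eps N+\|U\|_2^2+|t|\sum_{i\in[p]}\Big|\sum_{k\in[n]}U_{ik}\Big|\Big).
\]
We need two estimates. First, let $M=M_n$ be deterministic complex $p\times p$ matrices with $\sup\|M_n\|<\infty$, and set $L:=RM$. Then, almost surely,
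\begin{equation}\label{eq:loop}
\big|(1+\sqrt{y_n}\,g)\,\tau(WL)+g\,\tau(L)-\tau(KL)\big|\le C\big(\Delta_t+\sqrt{\Delta_t}\big)+o(1).
\end{equation}
Second, if $t_*$ is a point of $\Mcal$ nearest to $\bar X$, then
\begin{equation}\label{eq:apriori}
\Delta_{t_*}\to0\qquad\text{almost surely}.
\end{equation}

We now deduce the theorem from these two estimates. Since $\Mcal$ has at most two points, we may use \eqref{eq:loop} with the random value $t=t_*$. We may also use it simultaneously for countably many $z$ and sequences $M$. Fix a realization for which the left side of \eqref{eq:loop} tends to zero for all the choices made below. Call a complex number rational if its real and imaginary parts are rational.

\subsubsection*{The case $y>0$}
Take $M=I$. By the Cauchy--Schwarz inequality, $\|\bar A\|_2^2\le\|A\|_2^2/n\le\eps p$. Hence $|\tau(KR)|\le C\sqrt{\eps/y_n}\to0$. Since $WR=I+zR$, we obtain
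\[
(1+\sqrt y\,z)\,g^2+(z+\sqrt y)\,g+1\to0 .
\]
Let $z$ be rational and purely imaginary, and so large that $|z|^2>|1+\sqrt y\,z|$. The two roots of this quadratic polynomial in $g$ have product $(1+\sqrt y\,z)^{-1}$. So at most one of them has modulus at most $1/|z|$. By \eqref{eq:limits}, $\sqrt y\,S_{\mu^y}(1+\sqrt y\,z)$ is such a root. As $|g|\le1/|z|$, it is the limit of $g$.

The points $z$ considered have an accumulation point in $\C_+$. Therefore $F_{W_n}$ converges weakly to the image of $\mu^y$ under $x\mapsto(x-1)/\sqrt y$. Since $\sigma^{-2}V_n=I+\sqrt{y_n}\,W_n$, this proves (i).

\subsubsection*{The case $y=0$}
Let $z,\zeta\in\C_+$ be rational and take $M=(K-\zeta)^{-1}$. Then
\[
\tau(WL)=S_{F_K}(\zeta)+z\tau(L),\qquad\tau(KL)=g+\zeta\tau(L),
\]
and \eqref{eq:loop} gives
\begin{equation}\label{eq:zeta}
S_{F_K}(\zeta)-g+(z+g-\zeta)\,\tau(L)\to0 .
\end{equation}
The points $z+g$ stay in a compact subset of $\C_+$. Along any subsequence on which they converge, we apply \eqref{eq:zeta} with $\zeta$ arbitrarily close to their limit. We have $|\tau(L)|\le(\Im z\,\Im\zeta)^{-1}$ and $|S_{F_K}'(\zeta)|\le(\Im\zeta)^{-2}$. It follows that
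\begin{equation}\label{eq:fixed}
g-S_{F_K}(z+g)\to0 .
\end{equation}

Let $\Im z\ge2$. On the half plane $\Im\zeta\ge2$, the function $S_{F_K}$ is Lipschitz with constant $1/4$. Subtracting \eqref{eq:pastur} with $\nu=F_K$ from \eqref{eq:fixed} therefore gives $g-S_{G\boxplus F_K}(z)\to0$. Hence $F_{W_n}$ and $G\boxplus F_K$ have the same vague limit along every subsequence on which both converge. By Helly's theorem, this proves the first claim in (ii). If $F_K\to\nu$, the same Lipschitz argument gives $g\to S_{G\boxplus\nu}(z)$. This proves the second claim in (ii), and with it the sufficiency in (iii).

Conversely, suppose that $F_{W_n}\to G$ for our realization. Put $\zeta=z+S_G(z)$. By \eqref{eq:fixed} and \eqref{eq:limits}, $S_{F_K}(\zeta)\to-1/\zeta$. Distinct $z$ give distinct $\zeta$, because $z=\zeta+1/\zeta$. As $z$ runs through the rational points of $\C_+$, the points $\zeta$ therefore accumulate in $\C_+$. Hence $F_K\to\delta_0$, which completes the proof of (iii).

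\subsection{Proof of \eqref{eq:loop}}
We begin with bounds that hold for every spin configuration. We have $R^T=R$, and $\|R\|$, $\|L\|$ and $\|RW\|$ are bounded. Since $YY^T=\sigma^2(\sqrt N\,W+nI)$,
\begin{equation}\label{eq:RY}
\|Y^TR\|^2=\|RY\|^2=\sigma^2\big\|R(\sqrt N\,W+nI)R^*\big\|\le Cn .
\end{equation}
For $a=(i,k)$,
\[
D_aW=\frac{e_iY_{\cdot k}^T+Y_{\cdot k}e_i^T-2X_ae_ie_i^T}{\sigma^2\sqrt N},\qquad D_aR=-R(D_aW)R^{(a)} .
\]
As $\|Y_{\cdot k}\|_2\le2\sqrt p$, both matrices have norm at most $C/\sqrt n$. Substituting $R^{(a)}=R-2X_aD_aR$ and using $1/n\le C/\sqrt N$, we find
\begin{equation}\label{eq:DR}
\|D_aR\|\le\frac C{\sqrt n},\qquad
\Big\|D_aR+\frac{R(e_iY_{\cdot k}^T+Y_{\cdot k}e_i^T)R}{\sigma^2\sqrt N}\Big\|\le\frac C{\sqrt N}.
\end{equation}
We shall also use
\begin{equation}\label{eq:v}
v_a-\sigma^2=-2tU_a-U_a^2,\qquad|v_a-\sigma^2|\le2|U_a|,\qquad\frac{\|U\|_2^2}N\le\sqrt{y_n}\,\Delta_t\le C\Delta_t .
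\end{equation}

Now write $YY^T=Y\xi^T+\xi U^T+UU^T$ and put $f:=LY+L^TU$. Then $\tr(YY^TL)=\ip\xi f+\tr(UU^TL)$, and the last trace is $O(\|U\|_2^2)$. Dividing by $\sigma^2p\sqrt N$ gives
\begin{equation}\label{eq:split}
\tau(WL)+\frac{\tau(L)}{\sqrt{y_n}}=\frac{\Xi(f)}{\sigma^2p\sqrt N}+\Sigma_1+\Sigma_2+O(\Delta_t),
\end{equation}
where
\[
\Sigma_1:=\frac1{\sigma^2p\sqrt N}\sum_av_aD_a(LY)_a,\qquad
\Sigma_2:=\frac1{\sigma^2p\sqrt N}\sum_av_aD_a(L^TU)_a .
\]

\subsubsection*{The term $\Xi(f)$}
We have $f=RMY+M^TRU$ and $\|f\|_2^2\le CN$. Let $Z$ stand for $MY$ or for $U$. Then $\|Z\|_2^2\le CN$, and $\|D_bZ\|_2\le C$ by \eqref{eq:DT}. For $b=(j,l)$, the identity $D_b(RZ)=(D_bR)Z+R^{(b)}D_bZ$ and \eqref{eq:DR} show that
\[
\|D_b(RZ)\|_2^2\le\frac CN\Big(\|Y_{\cdot l}^TRZ\|_2^2+p\,\|e_j^TRZ\|_2^2\Big)+C .
\]
Summing over $j$ and $l$ and using \eqref{eq:RY}, we get
\[
\sum_b\|D_b(RZ)\|_2^2\le\frac CN\Big(p\,\|Y^TRZ\|_2^2+N\|RZ\|_2^2\Big)+CN\le CN .
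\]
Lemma~\ref{lem:variance}(i) now gives $\E|\Xi(f)|^2\le CN$. So the second moment of $\Xi(f)/(p\sqrt N)$ is $O(p^{-2})$. By the Borel--Cantelli lemma, this term tends to zero almost surely.

\subsubsection*{The term $\Sigma_1$}
For $a=(i,k)$ we have $D_a(LY)_a=L_{ii}+e_i^T(D_aR)MY_{\cdot k}^{(a)}$ and $\|Y_{\cdot k}^{(a)}-Y_{\cdot k}\|_2=2$. By \eqref{eq:DR},
\begin{equation}\label{eq:four}
D_a(LY)_a=L_{ii}-\frac{R_{ii}\,Y_{\cdot k}^TLY_{\cdot k}}{\sigma^2\sqrt N}-\frac{(RY)_a(LY)_a}{\sigma^2\sqrt N}+O(n^{-1/2}).
\end{equation}
By the first identity in \eqref{eq:v}, the first term on the right contributes $\tau(L)/\sqrt{y_n}+O(\Delta_t)$ to $\Sigma_1$. The third term contributes $O(\|RY\|_2\|LY\|_2/(pN))=O(1/p)$, and the fourth contributes $O(p^{-1/2})$.

In the contribution of the second term of \eqref{eq:four}, we replace $v_a$ by $\sigma^2$. Since $|Y_{\cdot k}^TLY_{\cdot k}|\le Cp$, the error is at most $CN^{-1}\sum_a|U_a|\le C\sqrt{\Delta_t}$. What remains equals
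\[
-\frac g{\sigma^2N}\tr(YY^TL)=-g\big(\tau(L)+\sqrt{y_n}\,\tau(WL)\big).
\]
Altogether,
\begin{equation}\label{eq:S1}
\Sigma_1=\frac{\tau(L)}{\sqrt{y_n}}-g\big(\tau(L)+\sqrt{y_n}\,\tau(WL)\big)+O\big(\Delta_t+\sqrt{\Delta_t}+p^{-1/2}\big).
\end{equation}

\subsubsection*{The term $\Sigma_2$}
This term produces the deformation $K$. For $a=(i,k)$,
\begin{equation}\label{eq:two}
D_a(L^TU)_a=\sum_jL_{ji}D_aT_{(j,k)}+e_i^TM^T(D_aR)U_{\cdot k}^{(a)} .
\end{equation}
By \eqref{eq:DT} and \eqref{eq:DR}, the last term is bounded by $Cn^{-1/2}(\|U_{\cdot k}\|_2+1)$. Its contribution to $\Sigma_2$ is therefore
\[
O\big(\|U\|_2/\sqrt N+p^{-1/2}\big)=O\big(\sqrt{\Delta_t}+p^{-1/2}\big).
\]
For the sum in \eqref{eq:two}, let $b=(j,k)$. By \eqref{eq:DT} and \eqref{eq:v},
\[
v_aD_aT_b=\beta\sigma^4A_{ab}+O\big(A_{ab}^2+A_{ab}|U_a|+A_{ab}|U_b|\big).
\]
All rows and columns of $L$ have Euclidean norm at most $\|L\|$. Two applications of the Cauchy--Schwarz inequality give
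\[
\sum_{i,j,k}|L_{ji}|\,A_{(i,k),(j,k)}\,|U_{ik}|\le\|L\|\sum_a|U_a|\Big(\sum_{b\in\Lambda}A_{ab}^2\Big)^{1/2}\le\|L\|\,\|U\|_2\|A\|_2 .
\]
The same bound holds with $U_{jk}$ in place of $U_{ik}$. Hence
\[
\sum_{i,j,k}v_{(i,k)}L_{ji}D_{(i,k)}T_{(j,k)}=\beta\sigma^4n\tr(\bar AL)+O\big(\|A\|_2^2+\|U\|_2^2\big).
\]
Since $\|A\|_2^2\le\eps N$, we conclude that
\begin{equation}\label{eq:S2}
\Sigma_2=\tau(KL)+O\big(\Delta_t+\sqrt{\Delta_t}+p^{-1/2}\big).
\end{equation}
Inserting \eqref{eq:S1} and \eqref{eq:S2} in \eqref{eq:split} proves \eqref{eq:loop}.

\subsection{Proof of \eqref{eq:apriori} in the case $(\beta,h)\ne(1,0)$}
For $t\in\Mcal$, put $u:=AX-t\one$. Since $t=\tanh(\beta t+h)$, we have
\begin{equation}\label{eq:taylor}
|U_a|\le\beta|u_a|,\qquad|U_a-\theta u_a|\le Cu_a^2,\qquad\text{where }\theta:=\beta\sigma^2<1 .
\end{equation}
By Lemma~\ref{lem:CW}(iii) and Lemma~\ref{lem:compare}(i), $\Prob((\bar X-t_*)^2>C\eps)\le N^{-2}$ for a large enough constant $C$. Together with Lemma~\ref{lem:compare}(ii) and the Borel--Cantelli lemma, this shows that almost surely, for all large $p$,
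\begin{equation}\label{eq:fields}
\|AX-t_*\one\|_2^2\le C\eps N .
\end{equation}
By \eqref{eq:eps} and \eqref{eq:taylor}, the first two terms of $\Delta_{t_*}$ tend to zero.

For the row sums of $U$ we need cancellation, which comes from linearizing the equation for $U$. Fix $t\in\Mcal$. We have $u=A\xi+AU+t(A\one-\one)$, so \eqref{eq:taylor} gives
\[
(I-\theta A)U=\theta A\xi+\psi,\qquad\text{where}\quad\sum_a|\psi_a|\le C\big(\|u\|_2^2+\eps N\big).
\]
For large $p$ we have $\theta(1+\eps)\le1-c$. Thus $(I-\theta A)^{-1}$ has bounded norm on both $\ell^1(\Lambda)$ and $\ell^2(\Lambda)$. Let $\one_i\in\R^\Lambda$ be the indicator of row $i$, and put $w_i=\theta A(I-\theta A)^{-1}\one_i$. Then $\|w_i\|_2\le C\sqrt n$ and
\begin{equation}\label{eq:rows}
\sum_i\Big|\sum_kU_{ik}\Big|\le\sum_i|\ip{w_i}\xi|+C\big(\|u\|_2^2+\eps N\big).
\end{equation}
The vectors $w_i$ are deterministic and do not depend on $t$. By Lemma~\ref{lem:variance}(ii) and Minkowski's inequality,
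\[
\E\Big(\frac1{p\sqrt N}\sum_i|\ip{w_i}\xi|\Big)^4\le C\Big(\frac{p\sqrt n}{p\sqrt N}\Big)^4=\frac C{p^2}.
\]
So the first term on the right of \eqref{eq:rows} is $o(p\sqrt N)$ almost surely. For $t=t_*$ the same is true of the second term, by \eqref{eq:fields}. This proves \eqref{eq:apriori}.

\subsection{Proof of \eqref{eq:apriori} in the case $(\beta,h)=(1,0)$}
Here $\Mcal=\{0\}$ and $|U_a|\le|(AX)_a|$. It suffices to show that
\begin{equation}\label{eq:crit}
N^{-1}\|AX\|_2^2=o(\sqrt{y_n})\qquad\text{almost surely}.
\end{equation}

Suppose first that $y=0$, so that \eqref{B} is assumed. By Lemma~\ref{lem:compare}(ii), we only need $\bar X^2=o(\sqrt{y_n})$ almost surely. We use Pearce's positivity argument \cite{Pearce}. Let $s\in(0,1)$ with $s^2\ge6\eps$, and let $0\le\lambda\le s^3/6$. Then
\[
c_a:=\artanh s-sr_a-\lambda\ge s^3/3-\eps s-\lambda\ge0 .
\]
In terms of $\eta=s\one-x$, the density of the Ising$(1,\lambda,A)$ law with respect to $P_s$ is proportional to
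\[
\exp\Big(\frac12\ip\eta{A\eta}+\sum_ac_a\eta_a\Big).
\]
This is a power series in $\eta$ with nonnegative coefficients. Under $P_s$, the $\eta_a$ are independent and
\[
E_s\eta_a^j=\tfrac12(1-s^2)\big[(s+1)^{j-1}-(s-1)^{j-1}\big]\ge0,\qquad j\ge1 .
\]
So each $\eta_a$ has nonnegative mean under the Ising$(1,\lambda,A)$ law. In other words, each spin has mean at most $s$. It follows that $\frac d{d\lambda}\log\E e^{\lambda N\bar X}\le Ns$ on $[0,s^3/6]$. By Markov's inequality with $\lambda=s^3/6$ and symmetry,
\[
\Prob(|\bar X|>2s)\le2e^{-Ns^4/6}.
\]
Fix $\alpha>0$ and choose $s^2=\alpha\sqrt{y_n}$, which is admissible for large $p$ by \eqref{eq:eps}. The bound becomes $2e^{-\alpha^2p^2/6}$, which is summable. As $\alpha$ is arbitrary, \eqref{eq:crit} follows.

Now let $y>0$, where \eqref{B} is not assumed. Put $u=AX$ and $f=A^2X$. Then $D_bf_a=(A^2)_{ab}$, and Lemma~\ref{lem:variance}(i) gives $\E|\Xi(f)|^2\le CN$. Since $N\ge cp^2$, we obtain almost surely
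\[
\ip\xi f=\Xi(f)+\sum_av_a(A^2)_{aa}\le|\Xi(f)|+\eps N=o(N).
\]
On the other hand, $T_a=\tanh u_a$ and $|u_a|\le2$, so that
\begin{align*}
\ip\xi f&=\|u\|_2^2-\ip T{Au}\ge\|u\|_2^2-\frac{1+\eps}2\big(\|T\|_2^2+\|u\|_2^2\big)\\
&\ge\frac12\sum_a\big(u_a^2-\tanh^2u_a\big)-C\eps N\ge c\sum_au_a^4-C\eps N\ge c\,\frac{\|u\|_2^4}N-C\eps N .
\end{align*}
Hence $\|u\|_2^2=o(N)$ almost surely, which is \eqref{eq:crit}. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary \ref{cor:threshold}}\label{sec:cor}

In both parts $d\gg\sqrt{n/p}$, so \eqref{A} holds. Put
\[
\omega:=\frac{n\min(d,p)}{p\,d^2}=\min\Big(\frac n{pd},\frac n{d^2}\Big).
\]
Then $\omega\to0$ if $d\gg d_*$, while $\omega$ is bounded away from zero if $d=O(d_*)$.

(i) The entries of $\bar A_n$ lie in $[0,1/d]$, and its row sums are at most $\min(1,p/d)$. Hence $\tau(K_n^2)\le\beta^2\omega\to0$, and Theorem~\ref{thm:main}(iii) applies.

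(ii) We use three known facts about graphs.
\begin{itemize}
\item[(a)] If $q$ is a power of $5$, the Paley graph on $q$ vertices is regular of even degree $(q-1)/2$, and its other eigenvalues are $(-1\pm\sqrt q)/2$ \cite{BH}.
\item[(b)] If $k$ is even and $k=O(N^{2/3})$, then with probability tending to one all nontrivial eigenvalues of a uniformly random $k$-regular graph on $N$ vertices are $O(\sqrt k)$ \cite{CGJ}.
\item[(c)] The vertices of a graph with $np$ vertices and maximum degree less than $n$ can be partitioned into $n$ independent sets of size $p$. This is the Hajnal--Szemer\'edi theorem \cite{HSz}.
\end{itemize}

Let $p$ be large, and let $q$ be the largest power of $5$ not exceeding $\min(d,p)/4$. Define a $(q-1)/2$-regular graph on $[p]$, with adjacency matrix $H$, as follows. Take $\lfloor p/q\rfloor-1$ disjoint Paley graphs. Between $q$ and $2q$ vertices remain, and on them we put any circulant graph of the same degree. By (a), at least $p/2$ eigenvalues of $H$ have modulus at least $(\sqrt q-1)/2\ge c\sqrt{\min(d,p)}$.

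The integer $k=d-(q-1)/2$ is even, and $k\le d=O(\sqrt n)$. By (b), there is a $k$-regular graph on $N$ vertices whose nontrivial eigenvalues are $O(\sqrt d)$. By (c), we can identify its vertex set with $\Lambda$ so that no edge lies within a column. Now add a copy of $H$ inside every column. The resulting graph is simple and $d$-regular. It satisfies \eqref{B}, because for $u\perp\one$ and large $p$,
\[
\ip u{A_nu}\le\frac{q/2+C\sqrt d}d\,\|u\|_2^2\le\frac12\|u\|_2^2 .
\]
For this graph $\bar A_n=H/d$. So at least half of the eigenvalues of $K_n$ have modulus at least $c\beta\sigma^2\sqrt\omega$, and $F_{K_n}$ does not converge to $\delta_0$. By Theorem~\ref{thm:main}(iii), the semicircle law fails.

Finally, $d<n$ for large $p$. Applying (c) to the whole graph gives a relabeling under which no edge lies within a column. Then $K_n=0$, while \eqref{A} and \eqref{B} are unaffected. By Theorem~\ref{thm:main}(iii), the semicircle law holds.\qed

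\end{document}
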